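# Calibration and the Actions Played Infinitely Often

Claude

*Autonomous unpublished manuscript*

### Abstract

Each period, the players of a finite game forecast one another's actions and best reply to their forecasts. Sandroni, Smorodinsky and Vohra showed that forecasts can be calibrated even on subsequences of density zero. We ask what this implies about the actions that are played infinitely often.

Assume that each player is calibrated on the periods in which he takes any given action. Then, in every game, play is eventually confined to the profiles that survive iterated elimination of Myerson's codominated actions. In particular, if the only correlated equilibrium is pure, it is played in all but finitely many periods.

In almost every game nothing more can be excluded, whatever countable collection of checking rules is added. If, moreover, calibration errors are of square-root order, such a game has only three kinds of profiles. Those used by some correlated equilibrium can be played of order $T$ times in $T$ periods. The other surviving profiles can be played $T^{1/2+o(1)}$ times and no more. The rest are played finitely often. In exceptional games the exponents $1/4,1/8,\dots$ also occur.

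> "It has long been an axiom of mine that the little things are infinitely the most important." A. Conan Doyle, *A Case of Identity*.

## 1 Introduction

If players best reply to calibrated forecasts, the empirical distribution of play approaches the set of correlated equilibria (Foster and Vohra (1997)). This statement says nothing about a set of periods of density zero. Neither does the usual definition of calibration, which divides errors by the total number of periods. On such a set, a player may take any action that he would choose under some forecast.

Sandroni, Smorodinsky and Vohra (2003), henceforth SSV, demand more. They divide the error on a subsequence by the length of that subsequence, and they require the ratio to vanish however sparse the subsequence is. Their discussion of games, however, is still about frequencies. What does the stronger requirement add? Which actions must the players abandon for good?

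Consider the following zero-sum game. The entries are Row's payoffs.

| | H | T | O |
|---|---|---|---|
| **H** | 2 | −2 | −1 |
| **T** | −2 | 2 | −1 |
| **O** | 1 | 1 | 0 |

Every action is rationalizable. Now ask what each player would have gained by replacing H and T with O. The two gains add up to at least 1 in every cell except (O, O). Calibration in the sense of SSV makes these gains negligible relative to the number of plays of H and T. Hence H and T are played finitely often.

One might guess that every action unused in correlated equilibrium disappears in this way. The next zero-sum game shows otherwise.

| | H | T |
|---|---|---|
| **H** | 1 | −1 |
| **T** | −1 | 1 |
| **X** | 2 | −3 |

Suppose each player considers replacing all his actions by an even mixture of H and T. The gains add up to $1/2$ in the row X and to zero elsewhere. So no correlated equilibrium uses X. Nevertheless, take a calibrated play of matching pennies and insert the profile (X, H) about $\sqrt T$ times in the first $T$ periods. In those periods Row forecasts H and is right. Column is surprised, but his surprises are lost among the many periods in which he plays H. Thus X recurs forever.

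The difference is that the first argument uses deviations only from the actions being eliminated. The second needs deviations from frequent actions, whose calibration errors can hide a rare one. Sets of actions that can be eliminated in the first way were introduced by Myerson (1986a) for a different purpose. He called them *codominated*.

Our main result is that codomination is the whole answer. In every game, calibrated play eventually avoids the actions removed by iterated codomination. In almost every game, some calibrated play visits all the remaining profiles infinitely often, whatever countable collection of checking rules is imposed. We also determine how often they can be visited when calibration errors are of square-root order. The exponent is $2^{-k}$, where $k$ is a depth computed from the payoffs. Every depth occurs in some game, but almost every game has only the depths 0 and 1.

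### 1.1 Related Literature

Calibration as a test of forecasts goes back to Dawid (1982). Foster and Vohra (1998) showed that it can be guaranteed by randomizing. Lehrer (2001) and SSV extended this to countably many checking rules of arbitrary density, and Lehrer (2003) proved a parallel result for regret. The scheme in section 4.2 combines the minimax step of SSV with the betting argument of Vovk and Shafer (2005). We claim no novelty for it.

The closest result is that of Foster and Vohra (1997). For almost every game, they identify the limit distributions of calibrated play with the correlated equilibria. Hart and Mas-Colell (2000) reach correlated equilibria through regret. Kakade and Foster (2008) and Foster and Hart (2018) approach Nash equilibria through common deterministic forecasts and approximate best replies. These results all allow a small fraction of exceptional periods. Ours describe the exceptional periods.

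Milgrom and Roberts (1991) show that adaptive learners eventually abandon iteratively dominated actions. Wang, Kong, Bai and Jin (2023) design algorithms that find approximate correlated equilibria supported on rationalizable actions. The first table shows that calibration eliminates strictly more than iterated dominance. Nau and McCardle (1990) characterize the profiles used in correlated equilibrium by joint deviations like those above. The second table shows that calibration need not eliminate all the others.

Myerson (1986a) uses codomination to characterize sequential communication equilibria, and he uses the word *predominant* for what survives its iteration. We use the one-stage case of his notion, which differs from the variant for trembles in Myerson (1986b). We know of no earlier link between codomination and learning. Exponents of the form $2^{-k}$ also arise, from a similar chain of square roots, in the error bounds of Sturm (2000).

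## 2 Definitions and Results

Let $S$ be a finite set of outcomes. Let $I(s)\in\mathbb R^S$ be the unit vector of $s$, and let $\|\cdot\|$ be the maximum norm. In period $t\ge1$ a forecast $f_t\in\Delta(S)$ is made and an outcome $s_t$ is realized. The history is $h_t=(f_1,s_1,\dots,f_t,s_t)$.

**Definition 1** A *checking rule* is a pair $\rho=(C,D)$, where $C$ maps finite histories to $\{0,1\}$ and $D\subseteq\Delta(S)$. Put $c_t^\rho=1$ if $C(h_{t-1})=1$ and $f_t\in D$, and $c_t^\rho=0$ otherwise. Let
$$N_T^\rho=\sum_{t\le T}c_t^\rho,\qquad E_T^\rho=\sum_{t\le T}c_t^\rho\,(I(s_t)-f_t).$$
The forecasts *calibrate* $\rho$ if $N_T^\rho$ is bounded or $E_T^\rho/N_T^\rho\to0$. They do so *at the square-root rate* if $\|E_T^\rho\|=O((N_T^\rho)^{1/2+\varepsilon})$ for every $\varepsilon>0$.

The forecast-based rules of SSV are those in which $C$ looks only at past outcomes.

A *forecasting scheme* assigns to each finite history a lottery over finitely many forecasts. It calibrates a rule *against all opponents* if it does so almost surely whenever $s_t$ and $f_t$ are independent given the past. This covers every fixed path of outcomes, as well as opponents who react to earlier forecasts.

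Now fix a game with $n\ge2$ players, disjoint finite action sets $A_i$, profiles $A=\prod_iA_i$ and payoffs $u_i$. The outcomes for player $i$ are the profiles in $A_{-i}$. He has a fixed function $b_i$ that selects a best reply to each forecast, and he plays $a_t^i=b_i(f_t^i)$. He also has a countable collection $\mathcal R_i$ of checking rules. **We assume throughout that $\mathcal R_i$ contains, for each $z\in A_i$, the rule with $C\equiv1$ and $D=b_i^{-1}(z)$.** We call this the rule $z$. It marks the periods in which $z$ is played.

**Definition 2** A play is *calibrated* (at the square-root rate) if every player $i$ calibrates every rule in $\mathcal R_i$ (at that rate). We write $m_T(a)$ for the number of times the profile $a$ is played up to period $T$. The *recurrent set* is the set of profiles played infinitely often.

A *measure* is a nonnegative function $m$ on $A$. It is *on* $R\subseteq A$ if it vanishes outside $R$. For an action $z$, let $m(z)$ be the mass of the profiles containing $z$. We say that $m$ *uses* $z$ if $m(z)>0$. Let $\operatorname{act}(R)$ be the set of actions that appear in profiles of $R$. For $z,z'\in A_i$, put
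$$g_{z,z'}(m)=\sum_{s\in A_{-i}}m(z,s)\,[u_i(z',s)-u_i(z,s)],\qquad r_z(m)=\max_{z'\in A_i}g_{z,z'}(m)\ge0 .$$

**Definition 3** A measure $m$ is *obedient* on a set $Z$ of actions if $r_z(m)=0$ for every $z\in Z$.

That is, each action in $Z$ is either unused or a best reply to the conditional distribution of the others' actions. A correlated equilibrium is a probability measure that is obedient on all actions.

**Definition 4** A set $Z\subseteq\operatorname{act}(R)$ is *codominated on* $R$ if no measure on $R$ that is obedient on $Z$ uses an action in $Z$. A nonempty set $R$ is *sustainable* if only the empty set is codominated on it.

For instance, suppose each action in $Z$ is assigned a mixed deviation. If the players' gains from these deviations have a positive sum at every profile of $R$ containing an action in $Z$, then $Z$ is codominated.

Start from $P^0=A$. Obtain $P^{l+1}$ from $P^l$ by deleting the actions in the largest set codominated on $P^l$. The process stops at a product set $P$, the *predominant set*. Lemmas A1 and A2 show that this is well defined and that $P$ is the largest sustainable set.

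**Definition 5** Given a nonempty $R\subseteq A$, put $Z_0=\operatorname{act}(R)$. For $k\ge0$, let $W_k$ be the union of the supports of the measures on $R$ that are obedient on $Z_k$, and let
$$Z_{k+1}=\operatorname{act}(R)\setminus\operatorname{act}(W_k).$$
The *depth* of a profile $a$ in $R$ is the least $k$ such that $a\in W_k$.

So an action that appears at one level is excused from obedience at all later levels. Every profile of a sustainable set has finite depth (Lemma A1). The profiles of depth 0 in $P$ are those used by some correlated equilibrium.

**Proposition 1** *Consider any game and any calibrated play.*

*(a) The recurrent set is sustainable. In particular, it is contained in $P$.*

*(b) Suppose the play is calibrated at the square-root rate. Let $R$ be a sustainable set containing the recurrent set, such as $P$. If $a$ has depth $k$ in $R$, then $m_T(a)=O(T^{2^{-k}+\varepsilon})$ for every $\varepsilon>0$.*

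The converse needs a condition on ties, as does that of Foster and Vohra (1997). Without one, an action might be a best reply and yet never be selected by $b_i$.

**Definition 6** A game is *regular* if the following holds for every player $i$ and nonempty $S'\subseteq A_{-i}$. Any action that is a best reply to some forecast in $\Delta(S')$ is the unique best reply to some forecast in $\Delta(S')$.

**Proposition 2** *Let the game be regular, let $R$ be sustainable, and let the countable collections $\mathcal R_i$ be arbitrary. There are forecasting schemes with the following properties. The scheme of player $i$ calibrates $\mathcal R_i$ at the square-root rate against all opponents. Together the schemes generate a play with recurrent set $R$, in which $m_T(a)$ has exact order $T$ if $a$ has depth 0 in $R$, and exact order $T^{2^{-k}}/(\log T)^2$ if $a$ has depth $k\ge1$.*

Thus, in a regular game, the recurrent sets of calibrated plays are exactly the sustainable sets.

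**Proposition 3** *Fix the players and their action sets. For all payoffs outside a closed set of Lebesgue measure zero, the game is regular and every profile of $P$ has depth at most 1 in $P$.*

For almost every game, then, the possibilities for play calibrated at the square-root rate are as follows. A single play attains all the maxima.

| Profile | Largest possible number of plays in $T$ periods |
|---|---|
| used by some correlated equilibrium | of order $T$ |
| in $P$, but used by no correlated equilibrium | $T^{1/2+o(1)}$ |
| outside $P$ | bounded along each play |

The last line has a quantitative form.

**Proposition 4** *In any game, each player $i$ has a scheme that depends only on $\mathcal R_i$ and calibrates $\mathcal R_i$ at the square-root rate against all opponents, such that the following holds. If all players use these schemes, the total number of periods spent outside $P$ exceeds $x$ with probability at most $ce^{-x/c}$. The constant $c$ depends only on the game and the collections $\mathcal R_i$.*

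The proofs are in section 4.

## 3 Discussion

We first identify $P$ in two classes of games. We then comment on stronger tests and on the exceptional games.

### 3.1 Reaching Equilibrium in Finite Time

SSV observe that if the correlated equilibrium is unique, the frequencies of calibrated play converge to it. When that equilibrium is pure, the play itself converges.

**Corollary 1** *If a game has a unique correlated equilibrium and it is a pure profile $a^*$, then every calibrated play equals $a^*$ from some period on. Conversely, if the game is regular and every calibrated play is eventually constant, then the correlated equilibrium is unique and pure.*

**Proof:** A unique correlated equilibrium is a quasi-strict Nash equilibrium (Viossat (2008), Lemma 3), so $a^*$ is strict. Let $Z$ consist of all actions not in $a^*$, and let $m$ be obedient on $Z$. Adding a large mass at $a^*$ makes $m$ obedient on all actions, hence proportional to a correlated equilibrium. So $m$ is on $\{a^*\}$. Thus $Z$ is codominated on $A$ and $P=\{a^*\}$. For the converse, Proposition 2 shows that $P$ is a singleton, and $P$ contains the support of every correlated equilibrium. ∎

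Under the schemes of Proposition 4, the expected number of periods out of equilibrium in such a game is finite.

A nonempty product set $B$ is *closed under best replies* if every best reply of each player $i$ to a forecast in $\Delta(B_{-i})$ lies in $B_i$ (Basu and Weibull (1991)). In a two-player zero-sum game the minimal such set is known as the mixed saddle (Duggan and Le Breton (2001)).

**Corollary 2** *In a two-player zero-sum game, $P$ is the smallest set closed under best replies. Hence calibrated play is eventually confined to the mixed saddle. If the game is regular, some calibrated play visits all of it infinitely often.*

**Proof:** By Lemma A2, $P$ is closed under best replies. Let $B$ be any such set, and let $u$ be Row's payoff. By the minimax theorem, each row $x\notin B_1$ is strictly dominated on $B_2$ by some $\sigma_x\in\Delta(B_1)$. Likewise, each column $y\notin B_2$ is strictly dominated on $B_1$ by some $\tau_y\in\Delta(B_2)$.

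Use these as deviations. If exactly one action of a profile is outside $B$, the gain is positive. If both are, the gains sum to $u(\sigma_x,y)-u(x,\tau_y)$. This is positive because
$$u(\sigma_x,y)>u(\sigma_x,\tau_y)>u(x,\tau_y).$$
So the actions outside $B$ are codominated on $A$, and $P\subseteq B$. ∎

### 3.2 Stronger Tests

Proposition 1 uses only one checking rule per action, and Proposition 2 allows countably many more. So in a regular game, what restricts the recurrent set is that sparse subsequences are checked. Adding further rules changes nothing.

Tests other than calibration do not help either. Consider a Borel set of infinite histories that has probability one whenever $f_t$ is the conditional distribution of $s_t$ given $h_{t-1}$ and $f_t$. The proof of Proposition 2 shows that the play can be chosen so that each player's history lies in countably many prescribed sets of this kind.

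The schemes in Proposition 2 are coordinated in advance, as are those in the converse of Foster and Vohra (1997). They show what calibration permits. A particular learning algorithm may visit fewer profiles.

### 3.3 Games of Large Depth

The next example shows that Proposition 3 does not extend to all regular games.

**Example 1** There are $k+1$ pairs of players. The members of pair $j$ choose $x_j$ and $y_j$. These lie in $\{-1,1\}$ for $j=0$ and in $\{-1,0,1\}$ for $1\le j\le k$. Put $e_j=|x_jy_j|$ and $e_{k+1}=0$, and take $\theta\in(2,3)$. Pair 0 receives $x_0(y_0-e_1/2)$ and $-x_0y_0$. Pair $j\ge1$ receives
$$x_j(y_j-e_{j+1}/2)+4e_jx_{j-1}-\theta|x_j|\qquad\text{and}\qquad -x_jy_j+4e_j-\theta|y_j| .$$
Let $V_j$ be the set of nonzero actions of pairs $j,\dots,k$.

Suppose $j<k$ and $m$ is obedient on $V_j$. Adding the gains of the two members of pair $j$ from reversing signs gives $\int x_je_{j+1}\,dm\le0$. The first member of pair $j+1$ can get zero by playing 0, so
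$$0\le(3/2-\theta)\int|x_{j+1}|\,dm+4\int x_je_{j+1}\,dm .$$
Hence $x_{j+1}=0$ on the support of $m$, and then obedience forces $y_{j+1}=0$. Repeating the argument, $m$ uses no action in $V_{j+1}$.

On the other hand, let pair $j$ be uniform on $\{-1,1\}^2$, let later pairs play 0, and let earlier players play 1. This measure is obedient on $V_j$, and for $j=0$ it is a correlated equilibrium. It follows that, for $R=A$, we have $Z_j=V_j$ for $1\le j\le k$ and $Z_{k+1}=\emptyset$. So $P=A$, and the nonzero actions of pair $j$ first appear at depth $j$.

The game is regular for all but finitely many $\theta$. The members of pair 0 have two actions and are never indifferent at a pure profile, so they satisfy Definition 6. Any other player gets $v_\pm(s)-\theta$ from the actions $\pm1$, where $v_\pm$ does not depend on $\theta$, and $v_+(s)=v_-(s)$ only if both vanish. Fix $S'$. The action 0 violates Definition 6 only if $\theta=\min_{q\in\Delta(S')}\max(v_+(q),v_-(q))$. The action 1 is a best reply to some forecast in $\Delta(S')$ only if
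$$\theta\le\theta^*:=\max\{v_+(q):q\in\Delta(S'),\ v_+(q)\ge v_-(q)\}.$$
If $\theta<\theta^*$, a maximizer has $v_+(q)>0$, so some $s\in S'$ has $v_+(s)>v_-(s)$. Moving a little weight to $s$ makes 1 the unique best reply. The action $-1$ is treated in the same way.

Thus, for all but finitely many $\theta$, play calibrated at the square-root rate can use the nonzero actions of pair $j$ as many as $T^{2^{-j}+o(1)}$ times, and no more.

## 4 Proof of Main Results

### 4.1 Preliminary results

A sum of measures obedient on $Z$ is obedient on $Z$. So, in Definition 5, there is a single measure $\pi_k$ on $R$ that is obedient on $Z_k$ and has support $W_k$.

**Lemma A1** *The sets $Z_k$ decrease and the sets $W_k$ increase. The limit of $Z_k$ is the largest set codominated on $R$. If $R$ is sustainable, then $W_0\ne\emptyset$ and $W_k=R$ for large $k$.*

**Proof:** Clearly $Z_1\subseteq Z_0$. If $Z_{k+1}\subseteq Z_k$, then $W_{k+1}\supseteq W_k$, and so $Z_{k+2}\subseteq Z_{k+1}$. If $Z_{k+1}=Z_k$, this set is codominated by definition.

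Suppose $Z$ is codominated and $Z\subseteq Z_k$. A measure on $R$ obedient on $Z_k$ is obedient on $Z$, so it uses no action in $Z$. Hence $Z\subseteq Z_{k+1}$. By induction, $Z$ is contained in the limit.

If $R$ is sustainable, then $Z_k$ is eventually empty, and so $W_k=R$. Also $W_0\neq\emptyset$, since otherwise $Z_1=Z_0$ would be codominated. ∎

**Lemma A2** *The support of any correlated equilibrium is sustainable, and $P$ is the largest sustainable set. Every $P^l$ is closed under best replies.*

**Proof:** A correlated equilibrium is obedient on every set and uses every action in its support. This gives the first claim.

Let $Z$ be the set deleted from $P^l$, and let $R\subseteq P^l$ be sustainable. Measures on $R$ are automatically obedient outside $\operatorname{act}(R)$. So $Z\cap\operatorname{act}(R)$ is codominated on $R$, and must be empty. Hence $R\subseteq P^{l+1}$. Thus $P$ contains every sustainable set. In particular it is nonempty, and it is sustainable because the process stops there.

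Suppose $P^l$ is closed under best replies. Let $z\in A_i$ be a best reply to $q\in\Delta(P^{l+1}_{-i})$. The measure $m(z,s)=q(s)$ is on $P^l$. It is obedient at $z$ and uses no other action in $Z$. So it is obedient on $Z$, and therefore $z\notin Z$. ∎

By the last claim, it makes no difference whether deviations to deleted actions are allowed in the definition of $P$.

**Lemma A3** *Let $R\subseteq A$ and let $Z$ be a set of actions. Let $W$ be the union of the supports of the measures on $R$ that are obedient on $Z$. There is a constant $K$ such that every measure $m$ satisfies*
$$m(A\setminus W)\le K\Big[m(A\setminus R)+\sum_{z\in Z}r_z(m)\Big].$$

**Proof:** Hoffman (1952) shows that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the sum of the point's violations. Apply this to the system $x\ge0$, $x(a)\le0$ for $a\notin R$, and $g_{z,z'}(x)\le0$ for $z\in Z$ and all deviations $z'$. Every solution vanishes outside $W$. So the $\ell_1$ distance from $m$ to the solution set is at least $m(A\setminus W)$. ∎

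**Lemma A4** *There is a constant $U$, depending only on the game, such that in every play $r_z(m_T)\le U\|E_T^z\|$ for all $z$ and $T$. Moreover $N_T^z=m_T(z)$.*

**Proof:** The second claim is the definition of the rule $z$. For the first, let $z,z'\in A_i$ and $v=u_i(z',\cdot)-u_i(z,\cdot)$. Whenever $z$ is played, $\langle v,f_t^i\rangle\le0$. Hence
$$g_{z,z'}(m_T)=\sum_{t\le T:\,a_t^i=z}\langle v,I(a_t^{-i})\rangle\le\langle v,E_T^z\rangle\le\|v\|_1\|E_T^z\| .\qquad∎$$

### 4.2 Description of the forecasting scheme

Fix a countable collection of rules and weights $\lambda_\rho>0$ that sum to one. For a rule $\rho$, an outcome $o$, a sign $\sigma$ and $\eta\in\{1/2,1/4,\dots\}$, put
$$G_T^{\rho,o,\sigma,\eta}=\prod_{t\le T}\Big(1+\sigma\eta\,c_t^\rho\,\big(\mathbf 1\{s_t=o\}-f_t(o)\big)\Big),\qquad G_T=\sum_{\rho,o,\sigma,\eta}\frac{\lambda_\rho\eta}{2|S|}\,G_T^{\rho,o,\sigma,\eta}.$$
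Then $G_0=1$ and $0<G_T\le(3/2)^T$. Let $G^*=\sup_{T\ge0}G_T\ge1$.

**Lemma A5** *(a) If $G^*<\infty$, then for all $\rho$, $T$ and $\eta\in\{1/2,1/4,\dots\}$,*
$$\|E_T^\rho\|\le\eta N_T^\rho+\frac1\eta\log\frac{2|S|G^*}{\lambda_\rho\eta}.\tag{1}$$
*In particular, every rule is calibrated at the square-root rate.*

*(b) If each $f_t$ is the conditional distribution of $s_t$ given $h_{t-1}$ and $f_t$, then $G^*<\infty$ almost surely.*

*(c) There is a scheme such that $\Pr(G^*>x)\le2/x$ for all $x>0$, against all opponents.*

**Proof:** (a) Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sigma\eta E_T^\rho(o)-\eta^2N_T^\rho\le\log G_T^{\rho,o,\sigma,\eta}\le\log\frac{2|S|G^*}{\lambda_\rho\eta}.$$
This is (1). Taking $\eta$ of order $N^{-1/2}$, with $N=N_T^\rho$, gives the bound $O(\sqrt N\log N)$.

(b) In this case $G_T$ is a nonnegative martingale.

(c) We can write $G_t-G_{t-1}=\langle y_t(f_t),I(s_t)-f_t\rangle$, where the function $y_t$ is determined by $h_{t-1}$ and $\|y_t(q)\|_1\le G_{t-1}$ for all $q$. Choose a finite set $Q\subseteq\Delta(S)$ that comes within $2^{-t}/G_{t-1}$ of every point of $\Delta(S)$.

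If $s_t$ has distribution $p$, the point $q\in Q$ nearest to $p$ gives the expected increment $\langle y_t(q),p-q\rangle\le2^{-t}$. By the minimax theorem, some lottery over $Q$ gives an expected increment of at most $2^{-t}$ for every outcome. The scheme uses this lottery. Then $G_t+2^{-t}$ is a nonnegative supermartingale that starts at 2, and the maximal inequality gives the claim. ∎

The scheme can also be started after any finite history, with the products beginning there. It still calibrates every rule at the square-root rate, because the omitted periods change $N_T^\rho$ and $E_T^\rho$ by bounded amounts.

### 4.3 Proof of proposition 1

(a) Let $R$ be the recurrent set. It is nonempty, and $m_T(A\setminus R)$ is bounded. Suppose a nonempty set $Z$ is codominated on $R$. Take $W$ as in Lemma A3 and put $M_T=m_T(A\setminus W)$.

No profile in $W$ contains an action in $Z$. So for each $z\in Z$ we have $M_T\ge m_T(z)\to\infty$. By calibration and Lemma A4, $r_z(m_T)=o(m_T(z))=o(M_T)$. Lemma A3 now gives $M_T\le O(1)+o(M_T)$, a contradiction. Hence $R$ is sustainable, and $R\subseteq P$ by Lemma A2.

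(b) Again $m_T(A\setminus R)$ is bounded. Put $M_T^0=T$ and $M_T^k=m_T(A\setminus W_{k-1})$ for $k\ge1$. Every $z\in Z_k$ satisfies $m_T(z)\le M_T^k$. Fix $\alpha\in(1/2,1)$. Lemma A4 and Lemma A3, applied with $Z=Z_k$, give
$$M_T^{k+1}=O\big((1+M_T^k)^\alpha\big).$$
By induction, $M_T^k=O(T^{\alpha^k})$. A profile of depth $k$ is played at most $M_T^k$ times. Since $\alpha$ can be arbitrarily close to $1/2$, the claim follows. ∎

### 4.4 Proof of proposition 2

We draw the play at random, giving smaller probabilities to deeper profiles. Each player's forecast will be the true conditional distribution given his action, altered just enough to make that action the unique best reply. The alterations will be too small to detect.

**The distribution of play.** Let $\kappa$ be the largest depth in $R$. Put
$$w_0(t)=1,\qquad w_k(t)=\frac{t^{2^{-k}-1}}{\log^2(t+2)}\quad(k\ge1),\qquad\delta_k(t)=\frac{w_{k+1}(t)}{w_k(t)} .$$
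The weights decrease in $k$, and $\delta_k(t)\to0$ as $t\to\infty$. Moreover,
$$\sum_tw_k(t)\,\delta_k(t)^2\le\sum_t\frac1{t\log^2(t+2)}<\infty .\tag{2}$$
Let $\mu_t$ be the probability measure proportional to $\sum_{k\le\kappa}w_k(t)\pi_k$. Its support is $R$. Since $\pi_0\ne0$, the normalizing factor is bounded away from zero and infinity. So $\mu_t(a)$ has exact order $w_k(t)$ when $a$ has depth $k$.

**The forecasts.** Fix $z\in\operatorname{act}(R)\cap A_i$. Let $k=k(z)$ be the first index such that $\pi_k$ uses $z$. Then $z\in Z_k$, so $z$ is a best reply to $p=\pi_k(\cdot\mid z)$. Also $\mu_t(z)=O(w_k(t))$, and
$$p_t:=\mu_t(\cdot\mid z)=p+O(\delta_k(t)).$$
Hence there is $c$ such that $u_i(z,p_t)-u_i(z',p_t)\ge-c\,\delta_k(t)$ for all $z'$ and $t$.

By regularity, there are $\gamma>0$ and a forecast $q$, with support contained in that of $p$, such that $u_i(z,q)-u_i(z',q)\ge\gamma$ for all $z'\ne z$. Choose $L>c/\gamma$ and put
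$$\varphi_t^z=(1-L\delta_k(t))\,p_t+L\delta_k(t)\,q .$$
Take $t_0$ so large that $L\delta_k(t)<1$ for all $t\ge t_0$ and all $z$. For such $t$, the forecast $\varphi_t^z$ has the same support as $p_t$. The action $z$ is its unique best reply, since it beats every other action by at least $(L\gamma-c)\delta_k(t)>0$. Finally, $p_t$ is bounded away from zero on the support of $q$. So, summing over the support of $p_t$,
$$\sum_s\frac{(\varphi_t^z(s)-p_t(s))^2}{p_t(s)}=L^2\delta_k(t)^2\Big(\sum_s\frac{q(s)^2}{p_t(s)}-1\Big)=O(\delta_k(t)^2).\tag{3}$$
For $t<t_0$, redefine $\mu_t$ and $\varphi_t^z$ to equal their values at $t_0$.

Draw $a_1,a_2,\dots$ from $\mu=\bigotimes_t\mu_t$, and give player $i$ the forecast $f_t^i=\varphi_t^{a_t^i}$. Then $b_i(f_t^i)=a_t^i$, whatever the tie-breaking rule.

**Calibration.** For each player $i$, define a probability measure on $A$ by $\nu_t^i(z,s)=\mu_t(z)\varphi_t^z(s)$. It also has support $R$. By (3),
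$$\sum_{a\in R}\Big(\sqrt{\nu_t^i(a)}-\sqrt{\mu_t(a)}\Big)^2\le\sum_{a\in R}\frac{(\nu_t^i(a)-\mu_t(a))^2}{\mu_t(a)}=\sum_{z\in\operatorname{act}(R)\cap A_i}O\big(w_{k(z)}(t)\,\delta_{k(z)}(t)^2\big).$$
By (2), this is summable in $t$. Kakutani (1948) shows that two product measures are mutually absolutely continuous if their factors are, and if the left side above is summable. So $\mu$ and $\nu^i=\bigotimes_t\nu_t^i$ have the same null sets.

Under $\nu^i$, the forecast $f_t^i$ is the conditional distribution of $a_t^{-i}$ given the past and $a_t^i$. By Lemma A5(a) and (b), player $i$ calibrates $\mathcal R_i$ at the square-root rate $\nu^i$-almost surely, and therefore $\mu$-almost surely. The same reasoning applies to the tests in section 3.2.

**The counts.** For $a\in R$, the events $\{a_t=a\}$ are independent and their probabilities have an infinite sum. By the strong law, $m_T(a)\big/\sum_{t\le T}\mu_t(a)\to1$ almost surely. The sum has exact order $T$ at depth 0, and $T^{2^{-k}}/(\log T)^2$ at depth $k\ge1$.

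**The schemes.** Fix one sequence $(a_t)$ in $R$ for which all these almost sure statements hold. Player $i$ announces the corresponding forecasts $f_t^i$ as long as his opponents have followed this sequence. After their first departure, he starts the scheme of section 4.2. In either case he calibrates $\mathcal R_i$ at the square-root rate almost surely. If all players use these schemes, the play is $(a_t)$. ∎

### 4.5 Proof of proposition 3

We remove three closed null sets of payoffs.

First, remove the payoffs for which $u_i(z,s)=u_i(z',s)$ for some $i$, $s$ and $z\ne z'$.

Second, remove the games that are not regular. These are the games in which one of the finitely many numbers
$$\max_{q\in\Delta(S')}\ \min_{z'\ne z}\,[u_i(z,q)-u_i(z',q)]$$
is zero. Each number is continuous in the payoffs, and it increases by $c$ when $c$ is added to $u_i(z,\cdot)$. So its zero set is closed and null.

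Third, for $Q\subseteq A$ and sets of actions $Y\subseteq Z$, let $F(Q,Z,Y)$ be the set of payoffs for which some measure on $Q$ is obedient on $Z$ and uses, among the actions in $Z$, exactly those in $Y$. By the Tarski–Seidenberg theorem this set is semi-algebraic. Its boundary therefore has lower dimension and is null (Bochnak, Coste and Roy (1998), sections 2.2 and 2.8). Remove these finitely many boundaries.

Let $u$ be a remaining game. Form the sets $Z_k$ and $W_k$ for $R=P$, and put $Y=Z_1\setminus Z_2$. The measure $\pi_1$ shows that $u\in F(P,Z_1,Y)$. So $u$ is in the interior of this set. We use this to make obedience on $Y$ strict.

Choose a profile $\bar a\in W_0$. None of its actions is in $Z_1$. For each $i$ and $z\in A_i$, put $v_z=\exp u_i(z,\bar a_{-i})$. Since there are no ties and the exponential is strictly convex,
$$v_{z'}-v_z>v_z\,[u_i(z',\bar a_{-i})-u_i(z,\bar a_{-i})]\qquad(z'\in A_i,\ z'\ne z).\tag{4}$$
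For small $\varepsilon>0$, the game with payoffs $u_i(a)+\varepsilon v_{a_i}$ is still in $F(P,Z_1,Y)$. Let $m$ be a measure that witnesses this. In terms of the original payoffs, its obedience says that
$$g_{z,z'}(m)\le-\varepsilon\,m(z)\,(v_{z'}-v_z)\qquad(z\in Y).\tag{5}$$

Obtain $m'$ from $m$ by adding, for each $i$ and $z\in Y\cap A_i$, the mass $\varepsilon\,m(z)\,v_z$ at the profile $(z,\bar a_{-i})$. This profile is in $P$, because $P$ is a product set. Its only action in $Z_1$ is $z$. Hence $m'$ uses no action in $Z_2$. For $z\in Y$ we have $m(z)>0$, so (4) and (5) give
$$g_{z,z'}(m')=g_{z,z'}(m)+\varepsilon\,m(z)\,v_z\,[u_i(z',\bar a_{-i})-u_i(z,\bar a_{-i})]<0\qquad(z'\ne z).$$

These inequalities are strict, so $m'+\varepsilon'\pi_2$ is obedient on $Y$ for small $\varepsilon'>0$. It is also obedient on $Z_2$, because $\pi_2$ is and $m'$ does not use $Z_2$. Thus it is obedient on $Z_1$, and so $W_2\subseteq W_1$. The sequence $W_k$ is therefore constant from $k=1$ on. By Lemma A1, $W_1=P$. ∎

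### 4.6 Proof of proposition 4

Let each player $i$ use the scheme of Lemma A5(c), randomizing independently of the others. Write $G_i^*$ for his value of $G^*$, and put $\Lambda=1+\sum_i\log G_i^*$. Then
$$\Pr(\Lambda>x)\le2n\,e^{-(x-1)/n}.$$
By (1) and Lemma A4, for each $\eta\in\{1/2,1/4,\dots\}$ there is a nonrandom constant $c_\eta$ such that
$$r_z(m_T)\le U\eta\,m_T(z)+c_\eta\Lambda\qquad\text{for all } z \text{ and } T.$$

Let $Z$ be the set deleted from $P^l$, and put $J_T^l=m_T(A\setminus P^l)$. Apply Lemma A3 with $R=P^l$. Since $Z$ is codominated, $W\subseteq P^{l+1}$. Also $m_T(z)\le J_T^{l+1}$ for $z\in Z$. Hence
$$J_T^{l+1}\le K\big[J_T^l+|Z|U\eta\,J_T^{l+1}+|Z|c_\eta\Lambda\big].$$
Choose $\eta$ so that $K|Z|U\eta\le1/2$. Then $J_T^{l+1}\le K'(J_T^l+\Lambda)$ for a constant $K'$.

Since $J_T^0=0$ and there are finitely many rounds of elimination, $m_T(A\setminus P)\le K''\Lambda$ for all $T$ and some constant $K''$. The tail bound for $\Lambda$ completes the proof. ∎
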